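\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{geometry}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{mainresult}{Theorem (sketch)}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathcal W}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\gram}{\widehat\Sigma_\Omega}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Span}{\operatorname{span}}

\title{Generalized Sampling at Optimally Chosen Frequencies}
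\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stochastic generalized sampling computes a polynomial approximation of degree less than $n$ from about $n\log n$ Fourier coefficients at random frequencies. Its stability is measured by the condition number of the weighted Gram matrix and by a cross-term factor that controls aliasing and noise. We ask how small these two numbers can be when the $m$ frequencies and their weights are chosen at will. For all $m\ge n\ge2$, we prove that the optimal values are $(m/(m-n+1))^{1/3}$ and $n/\sqrt{m-n+1}$, up to absolute constants, and we give one explicit design that attains both. For $m=n$ this yields a frequency analogue of the Chebyshev nodes: $n$ explicit Fourier coefficients recover a nonperiodic analytic function as accurately, up to a constant factor, as the best $n$ linear measurements. We also determine the optimal trade-off between accuracy and noise amplification among all methods, linear or not, that use $m$ Fourier coefficients.
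\end{abstract}

\maketitle

\section{Introduction}

A classical problem in sampling theory is to recover a smooth, nonperiodic function on $[-1,1]$ from finitely many of its Fourier coefficients. The truncated Fourier series converges slowly, so it is natural to fit a polynomial of degree less than $n$ to the data. This is a basic example of generalized sampling \cite{AH12,AH15,HG}. If the data are the $m$ lowest coefficients, the fit is stable only when $m\gtrsim n^2$, and for $m\asymp n$ it amplifies noise exponentially \cite{AHS}.

Finotti and Santacesaria \cite{FS} recently proposed drawing the frequencies at random from the leverage-score distribution. They showed that $m\gtrsim n\log n$ draws make the weighted Gram matrix $\gram$ invertible with high probability. The weighted least-squares fit $\tilde f$ then satisfies
\[
\|f-\tilde f\|\le(1+K_{n,\Omega}^2)^{1/2}\,\|P_{\W_n^\perp}f\|,
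\]
where $\Omega$ is the set of frequencies, $\W_n$ is the polynomial space and $K_{n,\Omega}$ is a cross-term factor.

Once the frequencies are allowed to move, one can ask where they should go. \emph{How small can the condition number $\kappa(\gram)$ and the factor $K_{n,\Omega}$ be made with $m$ frequencies, and which frequencies achieve this?} We answer this question for every budget, down to $m=n$.

\begin{mainresult}
Let $m\ge n\ge2$. Over all choices of at most $m$ integer frequencies and positive weights,
\[
\inf\kappa(\gram)\asymp\Big(\frac{m}{m-n+1}\Big)^{1/3},\qquad
\inf K_{n,\Omega}\asymp\frac{n}{\sqrt{m-n+1}}.
\]
The implied constants are absolute, and one explicit choice attains both orders.
\end{mainresult}

The two laws come from different parts of the spectrum. The second is due to frequencies of size $n^2$, which carry the polynomials concentrated at $\pm1$. The first is due to frequencies near $n/\pi$, where a Fourier mode ceases to be well approximated in $\W_n$.

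Our contributions are the following.
\begin{itemize}
\item We construct a set $\Lambda_n$ of exactly $n$ frequencies with $\kappa(\gram)\lesssim n^{1/3}$ and $K_{n,\Omega}\lesssim n$, and we show where to place any number of further frequencies.
\item We prove matching lower bounds for all frequencies and weights. Thus a bounded condition number requires $m\ge(1+c)n$, and a bounded cross-term factor requires $m\gtrsim n^2$, whether or not the choice is random.
\item We prove that $m$ explicit Fourier coefficients recover a bounded analytic function on the Bernstein ellipse of parameter $\rho$ with error $O(\rho^{-m})$. No $m$ linear measurements do better. The rate stated in \cite{FS} is $\sqrt m\,\rho^{-m/\log(m/\delta)}$, where $\delta$ is the failure probability.
\item We show that the least noise amplification compatible with accuracy $O(\rho^{-n})$, over all methods that use $m$ Fourier coefficients, has order $1+n/\sqrt{m-n+1}$.
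\end{itemize}

\subsection{Related Work}

Three lines of research are close to this work.

\textit{Generalized Sampling.}
For consecutive frequencies, the sufficiency of $m\asymp n^2$ is due to Hrycak and Gr\"ochenig \cite{HG}; see also \cite{AH15}. Adcock, Hansen and Shadrin \cite{AHS} proved the lower bound $c^{n^2/m}$, with $c>1$, for the noise amplification, and deduced a barrier for arbitrary methods along the lines of \cite{PTK}. We use their reduction from methods to polynomials, and the description of the Fourier coefficients of a polynomial that appears in their proof. Nonconsecutive coefficients have been used by Batenkov and Yomdin \cite{BY} to locate jumps. We know of no earlier sharp bounds for the optimal choice of frequencies.

\textit{Sparsification and Subset Selection.}
General selection theorems apply to our problem. The method of Batson, Spielman and Srivastava \cite{BSS}, in the recent form of Chkifa, Dolbeault, Krieg and Ullrich \cite[Theorem 3]{CDKU}, gives $\kappa(\gram)\lesssim m^2/(m-n+1)^2$. For $m\le n^2$, selecting among the lowest $O(n^2)$ frequencies gives $K_{n,\Omega}^2\lesssim n^2m/(m-n+1)^2$ by the same method, and $K_{n,\Omega}^2\lesssim n^3/(m-n+1)$ by volume sampling \cite{AB,KO}. For Hilbert classes whose widths decay like $\rho^{-n}$, \cite[Remark 14]{CDKU} gives the error $O(n\rho^{-n})$ from $n$ samples. For $m\ge2n$ these algorithmic results already give the orders of our upper bounds on $\kappa(\gram)$ and $K_{n,\Omega}$. They lose a power of $n$ as $m$ approaches $n$. At $m=n$ the comparison is as follows.
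\begin{center}
\begin{tabular}{lccc}
\hline
 & $\kappa(\gram)$ & $K_{n,\Omega}$ & error for analytic functions\\
\hline
general selection theorems & $n^2$ & $n^{3/2}$ & $n\rho^{-n}$\\
this paper (sharp) & $n^{1/3}$ & $n$ & $\rho^{-n}$\\
\hline
\end{tabular}
\end{center}
An obstruction related to our bound on $\kappa(\gram)$ appears in \cite[Proposition 5.5]{LP}: on an interval with a small gap, omitting a Fourier frequency spoils the frame bounds for every choice of weights.

\textit{Discrete Potential Theory and Interpolation.}
Densities that saturate a lattice constraint describe the zeros of discrete orthogonal polynomials \cite{Rak,KVA}, and the exchange of nodes and holes is standard in that subject \cite{BKMM}. Our construction combines such a density with discretization at barycenters, as in Totik \cite{Tot}, and with cumulative rounding, as in sigma-delta quantization \cite{DD}. Estimating interpolation through a generating function and a Hilbert transform is the usual approach to complete interpolating sequences \cite{LS}.

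\subsection{Structure of the Paper}
Section~\ref{sec:setup} introduces the notation. Section~\ref{sec:main} states the main theorem and describes the frequencies. Section~\ref{sec:analytic} treats analytic functions. The proofs are in Section~\ref{sec:proofs}, except for three lemmas proved in Appendix~\ref{sec:appendix}. Section~\ref{sec:conclusions} discusses limitations and open questions.

\section{Setup}\label{sec:setup}

We write $\|\cdot\|$ for the norm of $L^2([-1,1])$ and set
\[
s_l(x):=2^{-1/2}e^{i\pi lx},\qquad \widehat f(l):=\langle f,s_l\rangle,\qquad
\|f\|_S^2:=\sum_{l\in S}|\widehat f(l)|^2\quad(S\subseteq\Z).
\]
Let $L_k$ be the normalized Legendre polynomial of degree $k$, and let $\W_n:=\Span\{L_0,\dots,L_{n-1}\}$. The orthogonal projection onto a subspace $V$ is $P_V$. We write $|Q|$ for the length of an interval, $\#S$ for the cardinality of a set, and $\nabla F(l):=F(l+1)-F(l)$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute in all statements and proofs below, unless a dependence is indicated.

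A \emph{design} is a finite set $\Omega\subset\Z$ with positive weights $(\omega_l)_{l\in\Omega}$. Its Gram matrix $\gram$ represents the quadratic form
\[
\|f\|_\omega^2:=\sum_{l\in\Omega}\omega_l|\widehat f(l)|^2
\]
in the basis $L_0,\dots,L_{n-1}$. The design is \emph{admissible} if $\gram$ is invertible. In that case we define
\[
\cR f:=\underset{p\in\W_n}{\operatorname{argmin}}\,\|f-p\|_\omega,\qquad
\kappa(\gram):=\|\gram\|\,\|\gram^{-1}\|,\qquad
K_{n,\Omega}:=\|\cR P_{\W_n^\perp}\|.
\]
The objects of \cite{FS} are obtained by giving the weight $k/(mp_l)$ to a frequency of probability $p_l$ that is drawn $k$ times.

Since $\cR=P_{\W_n}+\cR P_{\W_n^\perp}$ has range $\W_n$, we have $\|\cR\|^2=1+K_{n,\Omega}^2$. A perturbation of the data is the coefficient vector of a trigonometric polynomial of the same norm, so $\|\cR\|$ is also the noise amplification. The function $\cR f$ depends only on $\widehat f|_\Omega$, and $\|\cR f\|_\omega\le\|f\|_\omega$. These two facts give, respectively,
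\begin{equation}\label{eq:basic}
\|p\|_{\Z\setminus\Omega}\le K_{n,\Omega}\|p\|_\Omega\quad(p\in\W_n),
\qquad\quad
1+K_{n,\Omega}^2\le\|\gram^{-1}\|\max_{l\in\Omega}\omega_l .
\end{equation}
Throughout, $m\ge n\ge2$ and
\[
D:=m-n+1.
\]

\section{Main result}\label{sec:main}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $m\ge n\ge2$.
\begin{enumerate}[i)]
\item Every admissible design with $\#\Omega\le m$ satisfies
\[
\kappa(\gram)\gtrsim(m/D)^{1/3}\qquad\text{and}\qquad K_{n,\Omega}\gtrsim n/\sqrt D.
\]
\item The design of Definition~\ref{def:design} is admissible, has $\#\Omega\le m$, and satisfies
\[
\kappa(\gram)\lesssim(m/D)^{1/3}\qquad\text{and}\qquad K_{n,\Omega}\lesssim n/\sqrt D.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part i) applies to every outcome of a random draw. At the rate $m\asymp n\log n$ it gives $K_{n,\Omega}\gtrsim\sqrt{n/\log n}$. The concentration bound for the cross-term in \cite{FS} does not apply to the Fourier--Legendre pair. It assumes that $\|P_{\W_n^\perp}s_l\|^2/p_l$ is bounded, whereas here the numerator tends to $1$ and the denominator to $0$.
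\end{remark}

\subsection{The Frequencies}\label{subsec:frequencies}

Let $n\ge n_0$, where $n_0$ is a large absolute constant. Set
\[
a:=\frac n\pi,\qquad b:=\frac{2a}{\sqrt3},\qquad
h(t):=\begin{cases}\sqrt{1-a^2/t^2},&|t|\ge a,\\0,&|t|<a,\end{cases}
\qquad \nu:=1-h.
\]
We will keep frequencies with density $\nu$ and omit them with density $h$. The motivation, which the proofs do not use, is that $\W_n$ resolves $s_l$ roughly on the set $\{|x|>h(l)\}$, so that $\nu(l)$ approximates the leverage score of $l$. Note that $h(b)=\nu(b)=\frac12$. For $t\ge a$ put
\[
H(t):=\int_0^th=\sqrt{t^2-a^2}-a\arccos\frac at,\qquad \Phi(t):=\int_0^t\nu=t-H(t).
\]
Then $\Phi(\infty)=n/2$. We use three kinds of intervals.

\textit{Inner cells.} Let $J:=\lfloor H(b)\rfloor$, and define $a=y_0<\dots<y_J\le b$ by $H(y_j)=j$. The inner cells are the intervals $[y_{j-1},y_j]$, and they carry the density $w=h$.

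\textit{Outer cells.} Let $x_0<x_1<\dots<x_{J'}=:T$ be the points of $[b,\infty)$ at which $\Phi\in\Z+\frac12$. The outer cells are the intervals $[x_{j-1},x_j]$, and they carry the density $w=\nu$.

Inner and outer cells are called \emph{regular}. Each has mass one for its density $w$, and $w\le\frac12$ on it. The \emph{mark} of a regular cell $Q=[s,t]$ is the integer
\begin{equation}\label{eq:mark}
z_Q:=\Big\lfloor\int_0^tu\,w(u)\,du\Big\rfloor-\Big\lfloor\int_0^su\,w(u)\,du\Big\rfloor .
\end{equation}
The reflection $-Q$ is a cell of the same kind, with mark $-z_Q$.

\textit{Terminal cells.} The interval $[T,3T]$ is a terminal cell, with mark $\lceil2T\rceil$. If $n$ is odd, its reflection is a second terminal cell, with mark $-\lceil2T\rceil$.

Let $\cI$ be the family of inner cells, and let $\cO$ be the family of outer and terminal cells. With the integer $B:=\Phi(x_0)-\frac12+J$, define
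\[
\Lambda_n:=\big(\{-B,\dots,B\}\setminus\{z_Q:Q\in\cI\}\big)\cup\{z_Q:Q\in\cO\}.
\]
Lemma~\ref{lem:cells} shows that $\#\Lambda_n=n$, that the largest frequency has order $n^2$, and that $z_Q$ belongs to the set $Q^\circ$ of integers in the interior of $Q$.

Extra measurements are spent in two ways. We restore the most isolated omitted frequencies, and we replace the most isolated kept frequencies by short blocks.

\begin{definition}\label{def:design}
Let $C_0,C_1\ge4$ be sufficiently large absolute constants. If $n<n_0$ or $m\ge C_0n^2$, take $m$ integers of smallest modulus, with unit weights. Otherwise set
\[
\tau:=C_1(m/D)^{1/3},\qquad \mu:=C_1(1+n^2/D),\qquad Z_\tau:=\{z_Q:Q\in\cI,\ |Q|>\tau\}.
\]
For $Q\in\cO$, let $S_Q\subseteq Q^\circ$ be the leftmost block of $\lceil|Q|/\mu\rceil$ consecutive integers that contains $z_Q$. Take
\[
\Omega:=\Lambda_n\cup Z_\tau\cup\bigcup_{Q\in\cO}S_Q,\qquad
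\omega_l:=\begin{cases}\tau+|Q|/\#S_Q,&l\in S_Q,\\ \tau,&\text{otherwise.}\end{cases}
\]
\end{definition}

For $m=n$ nothing is added to $\Lambda_n$, and we obtain a sampling inequality with the minimal number of terms.

\begin{corollary}\label{cor:critical}
For $n\ge n_0$ and $p\in\W_n$,
\[
\|p\|^2\lesssim\sum_{\lambda\in\Lambda_n}\Big(n^{1/3}+\frac{\lambda^2}{n^2}\Big)|\widehat p(\lambda)|^2\lesssim n^{1/3}\|p\|^2 .
\]
No choice of $n$ integer frequencies and weights gives a ratio $o(n^{1/3})$ between the two bounds.
\end{corollary}

\smallskip
\textit{Proof Strategy.}
Up to sign, $\widehat p(l)$ is a polynomial in $1/l$. Hence Lagrange interpolation recovers the missing coefficients through a Cauchy matrix. We estimate its entries up to constant factors by comparing $\Lambda_n$ with the density $\nu$. The rounding errors in \eqref{eq:mark} telescope, so they cause no loss. For the lower bound on $K_{n,\Omega}$, either $\Omega$ has $D$ pairs of nearly redundant frequencies, or it is too sparse to detect a polynomial concentrated at an endpoint. For the lower bound on $\kappa(\gram)$, a small condition number forces the omitted frequencies near $a$ to be far apart. A $D$-dimensional subspace of $\W_n^\perp$ then has almost all of its energy on $\Omega$, and counting dimensions finishes the proof.

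\section{Application: reconstruction of analytic functions}\label{sec:analytic}

For $\rho>1$, let $\mathcal E_\rho$ be the open region bounded by the ellipse $\{(\zeta+\zeta^{-1})/2:|\zeta|=\rho\}$. Let $H^\infty(\mathcal E_\rho)$ be the space of bounded holomorphic functions on it, with supremum norm $\|\cdot\|_{\infty,\rho}$. A \emph{method} consists of a finite set $\Omega\subset\Z$ and an arbitrary map $\mathcal A\colon\C^\Omega\to L^2([-1,1])$. We consider guarantees of the form
\begin{equation}\label{eq:guarantee}
\|f-\mathcal A(\widehat f|_\Omega+\eta)\|\le M\rho^{-n}\|f\|_{\infty,\rho}+\Theta\|\eta\|_{\ell^2}
\qquad\text{for all }f\in H^\infty(\mathcal E_\rho),\ \eta\in\C^\Omega .
\end{equation}

\begin{theorem}\label{thm:analytic}
Let $m\ge n\ge2$ and $\rho>1$.
\begin{enumerate}[i)]
\item Weighted least squares with the design of Definition~\ref{def:design} satisfies \eqref{eq:guarantee}, with $M$ depending only on $\rho$ and with $\Theta\lesssim1+n/\sqrt D$.
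\item If a method with $\#\Omega\le m$ satisfies \eqref{eq:guarantee} and $n\ge n_1(\rho,M)$, then $\Theta\ge c(\rho,M)(1+n/\sqrt D)$, where $c(\rho,M)>0$.
\item Every reconstruction from $m$ linear measurements has worst-case error at least $c(\rho)\rho^{-m}$ on the unit ball of $H^\infty(\mathcal E_\rho)$, where $c(\rho)>0$.
\end{enumerate}
\end{theorem}

Taking $n=m$ shows that Fourier coefficients are optimal linear information for these classes, up to a factor depending on $\rho$. The frequencies do not depend on $\rho$.

\begin{remark}[The stability barrier for free frequencies]
With the lowest $m$ frequencies, accuracy $\rho^{-m^\beta}$ for $\frac12<\beta\le1$ forces noise amplification at least $\exp(cm^{2\beta-1})$ \cite[Theorem 4.1]{AHS}. With free frequencies and $\frac12\le\beta<1$, the optimal amplification has order $m^{\beta-1/2}$. Accuracy $\rho^{-m/2}$ costs a factor of order $\sqrt m$, and accuracy $\rho^{-m}$ costs a factor of order $m$. Uniformly stable methods therefore remain limited to root-exponential convergence, but the price of faster convergence drops from exponential to algebraic.
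\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Fourier Coefficients of Polynomials}

We use two classical inequalities for $p\in\W_N$:
\begin{equation}\label{eq:markov}
|p(\pm1)|\le N\|p\|,\qquad \|p'\|_{L^q}\lesssim N^2\|p\|_{L^q}\quad(q=1,2,\infty).
\end{equation}
The first follows from $L_k(\pm1)^2=k+\frac12$. The second is Markov's inequality; see \cite{HST} for finite $q$.

\begin{lemma}\label{lem:poly}
Let $p\in\W_N$ and $F(l):=(-1)^l\widehat p(l)$.
\begin{enumerate}[i)]
\item There is a polynomial $q$ with $\deg q<N$ and $q(0)=0$ such that $F(l)=q(1/l)$ for $l\ne0$.
\item $\sum_{l\in\Z}\big|i\pi lF(l)+2^{-1/2}(p(1)-p(-1))\big|^2\lesssim N^4\|p\|^2$.
\item $l^2|\nabla F(l)|\lesssim N\|p\|+g_l$ for a nonnegative sequence with $\|g\|_{\ell^2}\lesssim N^2\|p\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a smooth function $v$, integration by parts gives
\begin{equation}\label{eq:parts}
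\widehat{v'}(l)=i\pi l\,\widehat v(l)+(-1)^l2^{-1/2}(v(1)-v(-1)).
\end{equation}
Iterating this identity proves i). Parseval's identity and \eqref{eq:markov} give ii).

For iii), take $v:=(1+e^{-i\pi x})p$. Then $|\widehat v(l)|=|\nabla F(l)|$, $v(\pm1)=0$ and $|v'(\pm1)|=\pi|p(\pm1)|$. Two applications of \eqref{eq:parts} give the pointwise bound with $g_l:=|\widehat{v''}(l)|$. Since $|1+e^{-i\pi x}|\lesssim1-x^2$, we have
\[
\|v''\|\lesssim\|p\|+\|p'\|+\|(1-x^2)p''\|.
\]
Legendre's equation gives $\|(1-x^2)p''-2xp'\|\le N^2\|p\|$. By \eqref{eq:markov}, it follows that $\|v''\|\lesssim N^2\|p\|$.
\end{proof}

By i), every design that contains $0$ and at least $n-1$ other frequencies is admissible.

\subsection{Proofs for the Frequencies}

In this subsection $n\ge n_0$ and $\Lambda:=\Lambda_n$. The regular cells form four \emph{runs} of adjacent cells: inner or outer, on the positive or the negative axis. For a regular cell, let $c_Q:=\int_Qt\,w(t)\,dt$ be its barycenter. By \eqref{eq:mark},
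\begin{equation}\label{eq:telescope}
\Big|\sum(z_Q-c_Q)\Big|<1\quad\text{for every sum over consecutive cells of one run.}
\end{equation}

\begin{lemma}\label{lem:cells}
The cells have the following properties.
\begin{enumerate}[i)]
\item The $j$-th inner cell, counted from $a$, has length $\asymp(n/j)^{1/3}$. The $j$-th outer cell, counted from $T$, has length $\asymp n^2/j^2$, and $T\asymp n^2$. Moreover, $|Q|\asymp t^2/n^2$ for $t\in Q\in\cO$, and $w\lesssim1/|Q|$ on each regular cell $Q$.
\item Every cell satisfies $|Q|\ge2$, $z_Q\in Q^\circ$, and $|l-z_Q|\gtrsim|Q|$ for all $l\in\Z\setminus Q^\circ$.
\item $B+\frac12=y_J+\int_{y_J}^{x_0}\nu\in[y_J,x_0]$, $x_0-y_J\lesssim1$, and $\#\Lambda=n$.
\item $\sum_{Q\in\cI\cup\cO}\big(1+\dist(x,Q)/|Q|\big)^{-2}\lesssim1$ for every $x\in\R$.
\end{enumerate}
\end{lemma}
\begin{proof}
i) On $[a,b]$ we have $h(t)\asymp((t-a)/n)^{1/2}$, and therefore $h\asymp(H/n)^{1/3}$. So the $j$-th inner cell has length $\asymp\int_{j-1}^j(n/s)^{1/3}ds\asymp(n/j)^{1/3}$, and $h\lesssim(j/n)^{1/3}$ on it. On $[b,\infty)$ we have $\nu(t)\asymp n^2/t^2$ and $n/2-\Phi(t)\asymp n^2/t$. The last quantity equals $1$ or $\frac12$ at $T$, according as $n$ is odd or even. It is therefore $\asymp j$ on the $j$-th outer cell. The remaining claims follow.

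ii) The claims are clear for terminal cells. For a regular cell, let $d:=1/(2\sup_Qw)$. Then $d\ge1$ and $d\gtrsim|Q|$. The barycenter of a probability density bounded by $1/(2d)$ is at distance at least $d$ from both endpoints. Since $|z_Q-c_Q|<1$, we get $z_Q\in Q^\circ$. For integers $l\notin Q^\circ$ we get $|l-z_Q|\ge\max\{1,d-1\}\ge d/2$.

iii) We have $B+\frac12=\Phi(x_0)+H(y_J)=y_J+\Phi(x_0)-\Phi(y_J)$. Both $H(b)-H(y_J)$ and $\Phi(x_0)-\Phi(b)$ are less than $1$, while $h$ and $\nu$ are bounded below on $[(a+b)/2,2b]$. Hence $x_0-y_J\lesssim1$. By ii), the marks are distinct, those of $\cI$ lie in $[-B,B]$, and those of $\cO$ lie outside it. There are $n-2\Phi(T)$ terminal cells, and $\Phi(T)=\Phi(x_0)+J'$. Thus
\[
\#\Lambda=(2B+1)-2J+2J'+n-2\Phi(T)=n.
\]

iv) Number the cells $Q_j$ of one run as in i), and let $Q_k$ be nearest to $x$. For $j\ne k$, the cells strictly between $Q_k$ and $Q_j$ separate $x$ from $Q_j$. Every cell with index at most $2j$ has length $\gtrsim|Q_j|$. Hence
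\[
|Q_j|+\dist(x,Q_j)\gtrsim\min\{|j-k|,j\}\,|Q_j|.
\]
The sum over the run is therefore $\lesssim1+\sum_{j\ne k}(|j-k|^{-2}+j^{-2})\lesssim1$. The terminal cells contribute at most $2$.
\end{proof}

We next compute the logarithmic potential of $\nu$.

\begin{lemma}\label{lem:potential}
For $x\ne0$, let $U(x):=\int_\R\nu(t)\log|x-t|\,dt-n\log|x|$. Then $U\ge0$, and $U(x)=0$ for $|x|\ge a$.
\end{lemma}
\begin{proof}
We have $\int\nu=n$ and $\nu(t)=\int_0^{\min\{a,|t|\}}u\,|t|^{-1}(t^2-u^2)^{-1/2}du$. Exchanging the integrals and substituting $t=u/\cos\vartheta$ gives
\[
U(x)=\int_0^a\int_0^\pi\big(\log|\cos\vartheta-u/x|-\log|\cos\vartheta|\big)\,d\vartheta\,du.
\]
By Jensen's formula, the inner integral equals $\pi\operatorname{arccosh}\max\{1,u/|x|\}$.
\end{proof}

For $l\in\Z$, set $\delta(l):=|Q|$ if $l$ is the mark of a cell $Q$, and $\delta(l):=1$ otherwise. The set $Z_\tau$ makes sense for every $\tau\ge1$, and $Z_1$ is the set of all inner marks. Lemma~\ref{lem:cells} i) gives
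\begin{equation}\label{eq:Z}
\#Z_\tau\lesssim n/\tau^3,\qquad\sum_{l\in Z_\tau}\delta(l)^2\lesssim n/\tau .
\end{equation}
Define
\[
G(z):=\prod_{\lambda\in\Lambda}\Big(1-\frac\lambda z\Big),\qquad
\Pi_{\mathcal F}(l):=\prod_{Q\in\mathcal F}\frac{\max\{|l-z_Q|,1\}}{\max\{|l-z_Q|,|Q|\}}\quad(\mathcal F=\cI,\cO).
\]
The next proposition is the main estimate behind the upper bounds.

\begin{prop}\label{prop:G}
For $l\in\Z\setminus\Lambda$ and $\lambda\in\Lambda\setminus\{0\}$,
\[
|G(l)|\asymp\delta(l)\,\Pi_\cO(l),\qquad |G'(\lambda)|^{-1}\lesssim\delta(\lambda)\,\Pi_\cI(\lambda).
\]
Moreover, $|G(l)|\asymp\delta(l)$ for $l\in Z_1$.
\end{prop}
\begin{proof}
Put $\ell_Q(x):=\log\max\{|x-z_Q|,|Q|\}$. We first show that, for each run and every $x\in\R$,
\begin{equation}\label{eq:run}
\sum_Q\Big(\ell_Q(x)-\int_Qw(t)\log|x-t|\,dt\Big)=O(1).
\end{equation}
Call $Q$ \emph{near} if $\dist(x,Q)\le|Q|$, and \emph{far} otherwise. There are $O(1)$ near cells, by Lemma~\ref{lem:cells} iv). For each of them both terms equal $\log|Q|+O(1)$, because $w\lesssim1/|Q|$. For a far cell, Taylor expansion at $c_Q$ shows that the summand equals
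\[
\frac{z_Q-c_Q}{c_Q-x}+O\Big(\frac{|Q|^2}{\dist(x,Q)^2}\Big).
\]
The remainders have a bounded sum, again by Lemma~\ref{lem:cells} iv). At the cost of $O(1)$, we may sum the main terms over all cells with $|c_Q-x|\ge1$. On each side of $x$ these cells are consecutive, and $1/(c_Q-x)$ is monotone and at most $1$ in modulus. Summation by parts and \eqref{eq:telescope} now prove \eqref{eq:run}.

The number of terminal cells equals $\int_{|t|>T}\nu$, and $\ell_Q(x)=\log(T+|x|)+O(1)$ for each of them. Also $\nu(t)\lesssim T/t^2$, and
\[
\sup_{y\in\R}\int_{|s|>1}\Big|\log\frac{|y-s|}{1+|y|}\Big|\frac{ds}{s^2}<\infty.
\]
Hence the sum of $\ell_Q(x)$ over the terminal cells is $\int_{|t|>T}\nu(t)\log|x-t|\,dt+O(1)$. Next, for an integer $x$,
\[
\sum_{|j|\le B}\log\max\{|x-j|,1\}=\int_{|t|\le B+1/2}\log|x-t|\,dt+O(1),
\]
since the error on the unit interval centered at $j$ is $O((1+|x-j|)^{-2})$.

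For an integer $x\ne0$, let $\Gamma(x):=|x|^{-n}\prod_{\lambda\in\Lambda}\max\{|x-\lambda|,1\}$. Combining the three estimates with the definition of $\Lambda$, we obtain
\[
\log\Gamma(x)=\int_\R\tilde\nu(t)\log|x-t|\,dt-n\log|x|+\log\frac{\Pi_\cO(x)}{\Pi_\cI(x)}+O(1),
\]
where $\tilde\nu:=\mathbf 1_{|t|\le B+1/2}-h\mathbf 1_{|t|\le y_J}+\nu\mathbf 1_{|t|\ge x_0}$. By Lemma~\ref{lem:cells} iii), the bounded function $\tilde\nu-\nu$ is supported on the two intervals $\pm[y_J,x_0]$, which have bounded length, and it has integral zero on each. Its logarithmic potential is therefore bounded, and
\[
\Gamma(x)\asymp e^{U(x)}\,\Pi_\cO(x)/\Pi_\cI(x).
\]

Now $\Gamma(l)=|G(l)|$ and $\Gamma(\lambda)=|G'(\lambda)|$. By Lemma~\ref{lem:cells} iv), only $O(1)$ factors of $\Pi_{\mathcal F}(x)$ differ from $1$. The factor of $Q$ equals $1/|Q|$ if $x=z_Q$. By Lemma~\ref{lem:cells} ii), it is $\asymp1$ if $x\notin Q^\circ$. An integer $l\notin\Lambda$ is either an inner mark or satisfies $|l|>y_J$. In both cases $\Pi_\cI(l)\asymp1/\delta(l)$ and $U(l)=0$. An element $\lambda\in\Lambda\setminus\{0\}$ is either a mark of $\cO$ or satisfies $|\lambda|<x_0$. In both cases $\Pi_\cO(\lambda)\asymp1/\delta(\lambda)$ and $U(\lambda)\ge0$. Finally, $\Pi_\cO\asymp1$ on $Z_1$.
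\end{proof}

We can now control the missing coefficients by the measured ones.

\begin{prop}\label{prop:interp}
For $p\in\W_n$ and $\tau\ge1$,
\begin{align}
\sum_{l\notin\Lambda}\frac{|\widehat p(l)|^2}{\delta(l)}&\lesssim\sum_{\lambda\in\Lambda}\delta(\lambda)|\widehat p(\lambda)|^2,\label{eq:twoweight}\\
\|p\|^2&\lesssim\|p\|_{Z_\tau}^2+\sum_{\lambda\in\Lambda}(\tau+\delta(\lambda))|\widehat p(\lambda)|^2.\label{eq:tau}
\end{align}
\end{prop}
\begin{proof}
Extend $F(l)=(-1)^l\widehat p(l)$ from $\Z\setminus\{0\}$ to the rational function $q(1/z)$ of Lemma~\ref{lem:poly}. The quotient $F/G$ is regular at $0$, vanishes at infinity, and has at most simple poles on $\Lambda\setminus\{0\}$. Its partial fraction expansion gives, for $l\notin\Lambda$,
\[
F(l)=\sum_{\lambda\in\Lambda\setminus\{0\}}A_{l\lambda}F(\lambda),\qquad
A_{l\lambda}:=\frac{G(l)}{G'(\lambda)(l-\lambda)}=\frac{\delta(l)\delta(\lambda)\,\phi_l\psi_\lambda}{l-\lambda},
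\]
where $\phi_l:=G(l)/\delta(l)$ and $\psi_\lambda:=1/(\delta(\lambda)G'(\lambda))$. All factors of $\Pi_\cI$ and $\Pi_\cO$ are at most $1$, and $|l-\lambda|\ge1$. So Proposition~\ref{prop:G} yields, for every pair $(l,\lambda)$,
\[
|\phi_l|\lesssim\min\{1,|l-\lambda|/\delta(\lambda)\},\qquad
|\psi_\lambda|\lesssim\min\{1,|l-\lambda|/\delta(l)\}.
\]
Assign to each mark its cell, and to every other integer the unit interval centered at it. Lemma~\ref{lem:cauchy} then gives, for every vector $c$,
\begin{equation}\label{eq:A}
\sum_{l\notin\Lambda}\frac{|(Ac)_l|^2}{\delta(l)}\lesssim\sum_\lambda\delta(\lambda)|c_\lambda|^2 .
\end{equation}
This proves \eqref{eq:twoweight}.

Since $\delta=1$ outside $\Lambda\cup Z_1$, only the terms with $l\in Z_1\setminus Z_\tau$ remain to be estimated for \eqref{eq:tau}. Split the vector $(F(\lambda))_\lambda$ as $c'+c''$, where $c'$ is supported on $|\lambda|\le2b$ and $c''$ on $|\lambda|>2b$. On the support of $c'$ we have $\delta(\lambda)\lesssim1$. Since $\delta(l)\le\tau$, \eqref{eq:A} shows that $c'$ contributes $O(\tau\|p\|_\Lambda^2)$. On the support of $c''$ we have $|A_{l\lambda}|\lesssim\delta(l)\delta(\lambda)/|\lambda|$ and $\delta(\lambda)\asymp\lambda^2/n^2$. By Cauchy--Schwarz,
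\[
|(Ac'')_l|^2\lesssim\frac{\delta(l)^2}{n}\sum_\lambda\delta(\lambda)|c''_\lambda|^2 .
\]
Summing over $l\in Z_1$ and using \eqref{eq:Z} completes the proof.
\end{proof}

\subsection{Proof of the Upper Bounds}

The coefficients of a polynomial vary slowly on the cells of $\cO$, in the following sense.

\begin{lemma}\label{lem:slow}
Let $N\ge n\ge n_0$, $p\in\W_N$ and $F(l):=(-1)^l\widehat p(l)$. Then
\[
\sum_{Q\in\cO}|Q|^2\sum_{l\in Q^\circ}|\nabla F(l)|^2+\sum_{Q\in\cO}|Q|\max_{Q^\circ}|F|^2\lesssim(N/n)^4\|p\|^2 .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cells} i) and Lemma~\ref{lem:poly} iii), the first sum is
\[
\lesssim n^{-4}\sum_{|l|\le3T}l^4|\nabla F(l)|^2\lesssim n^{-4}(n^2N^2+N^4)\|p\|^2 .
\]
For the second, use $|Q|\max_{Q^\circ}|F|^2\lesssim\sum_{Q^\circ}|F|^2+|Q|^2\sum_{Q^\circ}|\nabla F|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} ii)]
Consider first the lowest $m$ frequencies with unit weights. This design is admissible, and $\|\gram\|\le1$. By Lemma~\ref{lem:poly} ii) and \eqref{eq:markov},
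\[
\|p\|_{\Z\setminus\Omega}^2\lesssim(n^2/m+n^4/m^2)\|p\|^2\qquad(p\in\W_n).
\]
If $m\ge C_0n^2$, then $\|\gram^{-1}\|\le1+O(n^2/m)$, and \eqref{eq:basic} gives the claim. The conditions $n<n_0$ and $m<C_0n^2$ leave finitely many pairs, which affect only the constants.

Now let $n\ge n_0$ and $m<C_0n^2$. Since $m/D=1+(n-1)/D$, we have $\tau\le\mu$. The blocks $S_Q$ exist because $\mu\ge4$ and $\#Q^\circ\ge\max\{1,|Q|-1\}$. By \eqref{eq:Z}, with $C$ independent of $C_1$,
\[
\#\Omega-n\le\#Z_\tau+\sum_{Q\in\cO}\frac{|Q|}\mu\le C\Big(\frac n{\tau^3}+\frac{n^2}\mu\Big)\le\frac{2CD}{C_1}.
\]
For large $C_1$ this is less than $D$, so $\#\Omega\le m$.

Let $p\in\W_n$. Since $\#S_Q-1\le|Q|/\mu$,
\[
|Q||F(z_Q)|^2\le\frac{2|Q|}{\#S_Q}\sum_{l\in S_Q}|F(l)|^2+\frac{2|Q|^2}\mu\sum_{l\in Q^\circ}|\nabla F(l)|^2 .
\]
Inserting this in \eqref{eq:tau} and using Lemma~\ref{lem:slow} gives $\|p\|^2\le C\|p\|_\omega^2+C\mu^{-1}\|p\|^2$, again with $C$ independent of $C_1$. For large $C_1$ the last term can be absorbed. In the other direction, $\|p\|_\omega^2\le\tau\|p\|^2+\sum_{Q\in\cO}|Q|\max_{Q^\circ}|F|^2$. By Lemma~\ref{lem:slow}, we conclude that
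\begin{equation}\label{eq:frame}
\|p\|^2\lesssim\|p\|_\omega^2\lesssim\tau\|p\|^2\qquad(p\in\W_n).
\end{equation}
Thus $\kappa(\gram)\lesssim\tau$. All weights are at most $2\mu$, so \eqref{eq:basic} gives $K_{n,\Omega}^2\lesssim\mu\lesssim n^2/D$.
\end{proof}

For $m=n\ge n_0$ we have $\Omega=\Lambda_n$ and $\omega_\lambda\asymp n^{1/3}+\lambda^2/n^2$. Hence Corollary~\ref{cor:critical} follows from \eqref{eq:frame} and Theorem~\ref{thm:main} i), which we prove next.

\subsection{Proof of the Lower Bound for the Cross-term}

In view of \eqref{eq:basic}, it suffices to prove the following.

\begin{prop}\label{prop:Klower}
If $\#\Omega\le m$, there is a nonzero $p\in\W_n$ with $\|p\|_{\Z\setminus\Omega}^2\gtrsim(n^2/D)\|p\|_\Omega^2$.
\end{prop}
\begin{proof}
We first find a nonzero $p\in\W_n$ with
\begin{equation}\label{eq:hidden}
\|p\|_\Omega^2\le C_2Dn^{-2}\|p\|^2,
\end{equation}
where $C_2$ is absolute. We may assume $n\ge4$. Divide the nonzero integers into the groups
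\[
\{l:\pm l>0,\ j-1<(n^2/|l|)^3\le j\},\qquad j\ge1.
\]
Within each group, match consecutive elements of $\Omega$ in disjoint pairs, leaving at most one element unmatched.

\textit{Case 1: there are at least $D$ pairs.} Select $D$ pairs $\lambda<\lambda'$. Require $F(\lambda)+F(\lambda')=0$ for each of them, and $F=0$ on the rest of $\Omega$. These are at most $m-D=n-1$ linear conditions, so some nonzero $p\in\W_n$ satisfies them. For each pair,
\[
\sum_{\lambda\le l<\lambda'}l^{-4}\lesssim|\lambda^{-3}-\lambda'^{-3}|\le n^{-6},\qquad
\sum_{\lambda\le l<\lambda'}l^{-2}\lesssim|\lambda^{-1}-\lambda'^{-1}|\le|\lambda^{-3}-\lambda'^{-3}|^{1/3}\le n^{-2}.
\]
By Lemma~\ref{lem:poly} iii) and Cauchy--Schwarz,
\[
|F(\lambda)|^2+|F(\lambda')|^2=\tfrac12|F(\lambda')-F(\lambda)|^2\lesssim n^{-2}\|p\|^2+n^{-6}\sum_{\lambda\le l<\lambda'}g_l^2 .
\]
The intervals $[\lambda,\lambda']$ are disjoint, so summing over the pairs gives \eqref{eq:hidden}.

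\textit{Case 2: there are fewer than $D$ pairs.} Let $N:=\lfloor n/4\rfloor$, and define a polynomial $r$ of degree $4N$ by
\[
r(\cos\vartheta):=\sin^4\vartheta\,\Big(\frac{\sin(N\vartheta/2)}{N\sin(\vartheta/2)}\Big)^8 .
\]
Put $p:=r''\in\W_n$. We have $\|r\|_{L^1}\lesssim\int_0^\pi\vartheta^5(1+N\vartheta)^{-8}d\vartheta\lesssim n^{-6}$ and $p(1)=8$. By \eqref{eq:markov}, $\|p\|_{L^1}\lesssim n^{-2}$ and $\|p\|\gtrsim n^{-1}$. Since $r$ has double zeros at $\pm1$, we have $\widehat p(l)=-\pi^2l^2\widehat r(l)$. Hence
\[
|\widehat p(l)|^2\lesssim n^{-4}\min\{1,(l/n^2)^4\}.
\]
The matched elements contribute $O(Dn^{-4})$ to $\|p\|_\Omega^2$. The unmatched ones contribute $O(n^{-4}\sum_jj^{-4/3})$. This proves \eqref{eq:hidden}.

If $C_2D/n^2\le\frac12$, the proposition follows from \eqref{eq:hidden}. Otherwise $m+n^2\lesssim D$. In that case let $p$ be the polynomial $\sum_{k<n,\ k\text{ odd}}L_k(1)L_k$, normalized so that $\|p\|=1$. Then $p(1)-p(-1)\gtrsim n$. Let $N':=m+\lceil Cn^2\rceil$ with $C$ large. The set $S:=\{1,\dots,2N'\}\setminus\Omega$ has at least $N'$ elements. Lemma~\ref{lem:poly} ii) and the triangle inequality give
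\[
2\pi N'\|p\|_S\ge cn\sqrt{N'}-O(n^2)\gtrsim n\sqrt{N'}.
\]
Thus $\|p\|_{\Z\setminus\Omega}^2\gtrsim n^2/N'\gtrsim n^2/D$, while $\|p\|_\Omega\le1$.
\end{proof}

\subsection{Proof of the Lower Bound for the Condition Number}

Write $\kappa:=\kappa(\gram)$, and rescale the weights so that
\begin{equation}\label{eq:normalized}
\kappa^{-1}\|p\|^2\le\|p\|_\omega^2\le\|p\|^2\qquad(p\in\W_n).
\end{equation}
Put $\theta:=(D/n)^{1/3}\ge n^{-1/3}$. Since $m/D\le1+\theta^{-3}$ and $\kappa\ge1$, it suffices to show $\kappa\gtrsim1/\theta$ when $\theta$ is below a small absolute constant. In particular $n$ is large. We may also assume $\kappa\le1/\theta$.

Let $X$ be the Fourier multiplier with symbol $a/l$ for $l\ne0$ and $0$ for $l=0$. It removes the mean of a function, takes the primitive with mean zero, and multiplies by $in$. Thus $X\W_j\subseteq\W_{j+1}$. Set $u_k:=i^kL_k$ and $\alpha_k:=(4k^2-1)^{-1/2}$. For $k\ge2$, the integration formula and the three-term recurrence of the Legendre polynomials read
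\begin{equation}\label{eq:recurrence}
Xu_k=n\alpha_{k+1}u_{k+1}+n\alpha_ku_{k-1},\qquad
ixu_k=(k+1)\alpha_{k+1}u_{k+1}-k\alpha_ku_{k-1}.
\end{equation}
In particular, for $j\ge n/2$ the operator $X$ maps $\W_j^\perp$ into $\W_{j-1}^\perp$ with norm $O(1)$.

\smallskip
\textit{Step 1: the weights near $a$ are bounded.}
For a small absolute constant $c_0\le\frac14$, define sets of positive integers $I\subseteq I'$ and a function $\gamma$ by
\[
I:=\{l:|1-a/l|\le c_0\},\qquad I':=\{l:|1-a/l|\le2c_0\},\qquad\gamma(l)^2:=\theta^2+|1-a/l|.
\]
For $l\in I'$ we have $\pi l\le n(1+2\gamma(l)^2)\le(n-2)(1+4\gamma(l)^2)$. Lemma~\ref{lem:exp} gives
\begin{equation}\label{eq:near}
\dist(x^je^{i\pi tx},\W_{n-2})^2\lesssim\gamma(l)^{2j+1}\qquad(0\le t\le l,\ j=0,1).
\end{equation}
Fix $c_0$ so that, for small $\theta$, this implies $\|P_{\W_n}s_l\|^2\ge\frac12$ on $I'$. The polynomial $p=P_{\W_n}s_l$ has $\widehat p(l)=\|p\|^2$. Testing \eqref{eq:normalized} on it gives $\omega_l\le2$ for $l\in\Omega\cap I'$.

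\smallskip
\textit{Step 2: the omitted frequencies are separated.}
We claim that any two elements $l<l'$ of $I\setminus\Omega$ satisfy
\begin{equation}\label{eq:separated}
(l'-l)^2\gamma(l')^3\gtrsim1/\kappa\ge\theta .
\end{equation}
Write $s_l-s_{l'}=p+v$ with $p\in\W_{n-2}$ and $v\in\W_{n-2}^\perp$. Integrating \eqref{eq:near} with $j=1$ over $t\in[l,l']$ gives $\|v\|^2\lesssim(l'-l)^2\gamma(l')^3$. So it suffices to show $\|v\|^2\gtrsim1/\kappa$. We may assume $\|v\|\le1$, and then $\|p\|\ge1$.

On $\Omega$ we have $\widehat p=-\widehat v$. By Step 1, the frequencies in $I'$ contribute at most $2\|v\|^2$ to $\|p\|_\omega^2$. To treat the others, let
\[
Y:=\Big(\mathrm{Id}-\frac laX\Big)\Big(\mathrm{Id}-\frac{l'}aX\Big).
\]
This multiplier annihilates $s_l$ and $s_{l'}$, and its symbol has modulus at least $c_0^2/4$ outside $I'$. Moreover, $Yp=-Yv$ belongs to $\W_n$, and $\|Yv\|\lesssim\|v\|$. By \eqref{eq:normalized}, the remaining frequencies contribute $\lesssim\|Yp\|_\omega^2\le\|Yv\|^2\lesssim\|v\|^2$. Hence $1/\kappa\le\|p\|_\omega^2\lesssim\|v\|^2$, as claimed.

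\smallskip
\textit{Step 3: a subspace of $\W_n^\perp$ that is concentrated on $\Omega$.}
Fix a nonzero $\chi\in C_c^\infty(0,1)$. Let $V$ consist of the functions $g=\sum_kc_ku_k$ for which $c$ lies in the span of the $D$ sequences
\[
k\longmapsto\chi(\theta(k-n)-j),\qquad0\le j<D.
\]
These sequences are supported in $n<k<n+n\theta^2$. For small $\theta$, each has squared norm $\asymp1/\theta$, and their supports are more than $2$ apart. Hence $V\subset\W_n^\perp$ has dimension $D$, and $\|\nabla^jc\|_{\ell^2}\lesssim\theta^j\|c\|_{\ell^2}$ for $j=1,2$. In this range of $k$, all four coefficients in \eqref{eq:recurrence} are $\frac12+O(\theta^2)$ in modulus. It follows that $\|Xg-g\|\lesssim\theta^2\|g\|$ and $\|xg\|\lesssim\theta\|g\|$. Since $\widehat g(0)=0$ and $|e^{-i\pi x}-1|\le\pi|x|$, we obtain
\begin{equation}\label{eq:localized}
\|g\|_{\Z\setminus I}^2\lesssim\theta^4\|g\|^2,\qquad
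\sum_{l\in I}\Big(\frac{\gamma(l)}\theta\Big)^4|\widehat g(l)|^2\lesssim\|g\|^2,\qquad
\|\nabla\widehat g\|_{\ell^2}\lesssim\theta\|g\|.
\end{equation}

Divide $I$ into blocks of $\asymp1/\theta$ consecutive integers. On a block $S$, the function $\gamma^2\ge\theta^2$ varies by $O(1/(n\theta))=O(\theta^2)$, so its values are comparable. By \eqref{eq:separated}, $\#(S\setminus\Omega)\lesssim(\gamma(l)/\theta)^{3/2}$ for any $l\in S$. Comparing the maximum of $|\widehat g|^2$ with its mean and its variation gives
\[
\max_S|\widehat g|^2\lesssim\sum_{l\in S}|\widehat g(l)|\big(\theta|\widehat g(l)|+|\nabla\widehat g(l)|+|\nabla\widehat g(l-1)|\big).
\]
Multiply these two bounds and sum over the blocks. Since $\gamma\ge\theta$, Cauchy--Schwarz and \eqref{eq:localized} yield
\begin{equation}\label{eq:concentrated}
\|g\|_{\Z\setminus\Omega}^2\lesssim\theta\|g\|^2\qquad(g\in V).
\end{equation}

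\smallskip
\textit{Step 4: counting dimensions.}
For small $\theta$, \eqref{eq:localized} and \eqref{eq:concentrated} give $\|g\|_{\Omega\cap I}^2\ge\frac12\|g\|^2$. By Step 1,
\begin{equation}\label{eq:dual}
\sum_{l\in\Omega}|\widehat g(l)|^2/\omega_l\ge\tfrac14\|g\|^2\qquad(g\in V).
\end{equation}
The subspaces $\{\widehat g|_\Omega:g\in V\}$ and $\{\omega\widehat p|_\Omega:p\in\W_n\}$ of $\C^\Omega$ thus have dimensions $D$ and $n$. Since $D+n>m$, there are nonzero $g\in V$ and $p\in\W_n$ with $\widehat g=\omega\widehat p$ on $\Omega$. By \eqref{eq:dual}, $\|g\|\le2\|p\|_\omega$. Using $\langle g,p\rangle=0$, \eqref{eq:concentrated} and \eqref{eq:normalized}, we find
\[
\|p\|_\omega^2=\sum_{l\in\Omega}\widehat g(l)\overline{\widehat p(l)}
=-\sum_{l\notin\Omega}\widehat g(l)\overline{\widehat p(l)}
\lesssim\sqrt\theta\,\|g\|\,\|p\|\lesssim\sqrt{\theta\kappa}\,\|p\|_\omega^2 .
\]
Therefore $\kappa\gtrsim1/\theta$. This completes the proof of Theorem~\ref{thm:main}.\qed

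\subsection{Proof of the Recovery of Analytic Functions}

The bound on $K_{n,\Omega}$ alone would lose a factor $n$ when $m=n$. We avoid this loss by showing that degrees just above $n$ cause little aliasing.

\begin{prop}\label{prop:alias}
For the design of Definition~\ref{def:design}, every integer $r\ge1$ and every $p\in\W_{n+r}$, we have $\|p-\cR p\|\lesssim r^6\|p\|$.
\end{prop}
\begin{proof}
If $n<n_0$ or $m\ge C_0n^2$, then $K_{n,\Omega}\lesssim1$ and the claim is immediate. Otherwise let $p_0\in\W_n$ have the same coefficients as $p$ on $\Lambda$, and put $v:=p-p_0$. By \eqref{eq:twoweight} applied to $p_0$, and Lemma~\ref{lem:slow} applied to $p$,
\[
E:=\sum_{l\notin\Lambda}\frac{|\widehat v(l)|^2}{\delta(l)}\lesssim\|p\|^2+\sum_{\lambda\in\Lambda}\delta(\lambda)|\widehat p(\lambda)|^2\lesssim r^4\|p\|^2 .
\]
We claim that
\begin{equation}\label{eq:pointwise}
|\widehat v(l)|^2\lesssim\frac{r^3}n\,\delta(l)^2E\qquad(l\in Z_1).
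\end{equation}
Fix a small absolute constant $c>0$. If $r\ge cn^{1/3}$, the claim follows from $|\widehat v(l)|^2\le\delta(l)E$. Suppose that $r<cn^{1/3}$. Since $\widehat v$ vanishes on $\Lambda$, Lemma~\ref{lem:poly} i) gives $(-1)^l\widehat v(l)=G(l)q(a/l)$ for $l\ne0$, with $\deg q\le r$. By Proposition~\ref{prop:G}, $|\widehat v(l)|\asymp\delta(l)|q(a/l)|$ on $Z_1$.

Let $q_*$ be the maximum of $|q|$ on $[a/y_J,1]$, an interval of length $\asymp1$. By Markov's inequality, $|q(a/t)|\ge q_*/2$ on a subinterval of $[a,y_J]$ of length $\gtrsim n/r^2$. Inner cells have length $O(n^{1/3})$. So, for small $c$, the cells contained in this subinterval cover at least half of it. Hence
\[
E\gtrsim\sum_{l\in Z_1}\delta(l)|q(a/l)|^2\gtrsim q_*^2\,n/r^2 .
\]
This proves \eqref{eq:pointwise} for $l>0$, and the case $l<0$ is symmetric.

From \eqref{eq:pointwise} and \eqref{eq:Z} we get $\|v\|^2\le E+\|v\|_{Z_1}^2\lesssim r^3E$ and $\tau\|v\|_{Z_\tau}^2\lesssim r^3E$. If $\#S_Q=1$, then $\widehat v$ vanishes on $S_Q$. Otherwise $\#S_Q\le2|Q|/\mu$, so the weights on $S_Q$ sum to at most $3|Q|$. By Lemma~\ref{lem:slow},
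\[
\|v\|_\omega^2\le\tau\|v\|_{Z_\tau}^2+3\sum_{Q\in\cO}|Q|\max_{Q^\circ}|\widehat v|^2\lesssim r^3E+r^4\|v\|^2\lesssim r^{11}\|p\|^2 .
\]
Finally, $p-\cR p=v-\cR v$, and \eqref{eq:frame} gives $\|\cR v\|\lesssim\|\cR v\|_\omega\le\|v\|_\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
i) Bernstein's theorem \cite[Theorem 8.2]{Tre} approximates $f$ uniformly on $[-1,1]$ by a polynomial of degree at most $k$, with error at most $2\rho^{-k}\|f\|_{\infty,\rho}/(\rho-1)$. Hence $|\langle f,L_k\rangle|\le C(\rho)\rho^{-k}\|f\|_{\infty,\rho}$. By Proposition~\ref{prop:alias},
\[
\|f-\cR f\|\lesssim\sum_{r\ge1}r^6|\langle f,L_{n+r-1}\rangle|\le C'(\rho)\rho^{-n}\|f\|_{\infty,\rho}.
\]
The noise adds at most $(1+K_{n,\Omega}^2)^{1/2}\|\eta\|_{\ell^2}$, and Theorem~\ref{thm:main} ii) bounds this factor.

ii) Taking $f=0$ and $\eta=0$ gives $\mathcal A(0)=0$. Let $C_\rho$ be as in Lemma~\ref{lem:ellipse}, and choose an integer $s\ge0$ with $MC_\rho\rho^{-s}\le\frac12$. Assume $n\ge2s+2$. For $p\in\W_{n-s}$, apply \eqref{eq:guarantee} with $f=p$ and $\eta=-\widehat p|_\Omega$. This gives $\|p\|\le2\Theta\|p\|_\Omega$. Proposition~\ref{prop:Klower}, with $n-s$ in place of $n$, now yields
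\[
4\Theta^2\ge1+c\,\frac{(n-s)^2}{D+s}\ge1+\frac c{4(1+s)}\,\frac{n^2}D .
\]

iii) Some $p\in\W_{m+1}$ with $\|p\|_{\infty,\rho}=1$ is annihilated by all $m$ measurements. The functions $p$ and $-p$ give the same data, so the error for one of them is at least $\|p\|\ge C_\rho^{-1}\rho^{-m-1}$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For the Fourier--Legendre pair, we have determined the optimal order of both stability constants of weighted generalized sampling at every budget $m\ge n$. The optimal designs are explicit, and they recover analytic functions at the best possible rate with no oversampling.

The results have some limitations. We have not optimized the absolute constants or $n_0$, and the sets $\Lambda_n$ are not nested. The designs also reach frequencies of order $n^2$. Little can be saved here: by \cite[Theorem 3.1]{AHS}, a design whose factor $K_{n,\Omega}$ is polynomial in $n$ must use a frequency of order at least $n^2/\log n$.

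Two questions remain open. The proof of the cube-root law uses the orthonormality of the sampling system, and we do not know whether $n$ real frequencies can give a bounded condition number. It would also be useful to find the corresponding laws for piecewise polynomials, whose Fourier coefficients are not described by a single polynomial in $1/l$.

\appendix

\section{Technical Lemmas}\label{sec:appendix}

The three estimates below rest on standard arguments. We include proofs because we need their constants to be uniform.

\begin{lemma}[Cauchy matrices]\label{lem:cauchy}
Let $(Q_j)$ and $(Q'_k)$ be families of intervals, of lengths $d_j$ and $d'_k$, such that almost every point lies in at most two intervals of each family. Let $x_j\in Q_j$ and $y_k\in Q'_k$ satisfy $x_j\ne y_k$ for all $j,k$. Suppose that
\[
|\phi_j|,|\psi_k|\lesssim1,\qquad|\phi_j\psi_k|\,(d_j+d'_k)\lesssim|x_j-y_k|.
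\]
Then the matrix with entries $\sqrt{d_jd'_k}\,\phi_j\psi_k/(x_j-y_k)$ has norm $O(1)$ on $\ell^2$.
\end{lemma}
\begin{proof}
Consider the measure on the upper half-plane with mass $d_j$ at $x_j+id_j$. If this point lies in the square over an interval $I$, then $Q_j$ is contained in the concentric interval of triple length. So the square has mass at most $6|I|$. Carleson's embedding theorem \cite[Chapter II]{Gar} then gives $\sum_jd_j|f(x_j+id_j)|^2\lesssim\|f\|_{H^2}^2$ for every $f$ in the Hardy space $H^2$. By the Paley--Wiener theorem, the functions $\sqrt{d_j}\,e^{(ix_j-d_j)t}$ form a Bessel sequence in $L^2(0,\infty)$, with an absolute bound. The same holds for the second family. Taking inner products between the two families shows that the matrix
\[
M_{jk}:=\frac{\sqrt{d_jd'_k}}{x_j-y_k+i(d_j+d'_k)}
\]
has norm $O(1)$. So does the nonnegative matrix $(-\operatorname{Im}M_{jk})$.

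Write $u:=x_j-y_k$ and $d:=d_j+d'_k$. The hypotheses give $|\phi_j\psi_k|\lesssim|u|/|u+id|$. Hence
\[
\Big|\frac{\sqrt{d_jd'_k}\,\phi_j\psi_k}{u}-\phi_jM_{jk}\psi_k\Big|
=\frac{\sqrt{d_jd'_k}\,|\phi_j\psi_k|\,d}{|u|\,|u+id|}
\lesssim\frac{\sqrt{d_jd'_k}\,d}{u^2+d^2}=-\operatorname{Im}M_{jk},
\]
which proves the lemma.
\end{proof}

\begin{lemma}[Exponentials near the resolution limit]\label{lem:exp}
Let $\gamma\ge N^{-1/3}$, $0\le\xi\le N(1+\gamma^2)$ and $j\in\{0,1\}$. Then $\dist(x^je^{i\xi x},\W_N)^2\lesssim\gamma^{2j+1}$ in $L^2([-1,1])$.
\end{lemma}
\begin{proof}
We may assume $\gamma\le\frac14$. Let $A(t):=\sin^jt$, and let $(\beta_k)$ be the Fourier coefficients of $A(t)e^{i\xi\sin t}$ on $[-\pi,\pi]$. This is a function of $\sin t$. Hence $|\beta_{-k}|=|\beta_k|$, and its partial sum over $|k|<N$ is a polynomial of degree less than $N$ in $\sin t$. It therefore suffices to bound $\sum_{k\ge N}|\beta_k|^2$. By Parseval's identity, the part of the function on $|t|<4\gamma$ contributes $O(\gamma^{2j+1})$.

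For the other part, let $k=N+d$ with $d\ge0$, and put $\varphi(t):=kt-\xi\sin t$. On $4\gamma\le|t|\le\pi$,
\[
\varphi'(t)\ge d+N\big(1-\max\{\cos t,0\}-\gamma^2\big)\ge d+Nt^2\Big(\frac1{\pi^2}-\frac1{16}\Big)\gtrsim d+Nt^2 .
\]
Consequently $|\varphi''|\lesssim\varphi'/|t|$ and $|\varphi'''|\lesssim\varphi'/t^2$. Also $|A^{(s)}|\lesssim|t|^{j-s}$ for $s\le2$. Integrate by parts twice. The boundary terms at $\pm\pi$ cancel by periodicity. With $\sigma:=d+N\gamma^2$, we obtain
\[
\Big|\int_{4\gamma\le|t|\le\pi}Ae^{-i\varphi}dt\Big|
\lesssim\frac{\gamma^j}\sigma+\frac{\gamma^{j-1}}{\sigma^2}+\int_\gamma^\pi\frac{t^{j-2}}{\sigma Nt^2}\,dt
\lesssim\frac{\gamma^j}\sigma,
\]
because $\gamma\sigma\ge N\gamma^3\ge1$. The sum of the squares over $d\ge0$ is $\lesssim\gamma^{2j}/(N\gamma^2)\le\gamma^{2j+1}$.
\end{proof}

\begin{lemma}[Growth on an ellipse]\label{lem:ellipse}
For $\rho>1$ there is $C_\rho$ such that $\|p\|_{\infty,\rho}\le C_\rho\rho^N\|p\|$ for all $N$ and all $p\in\W_N$.
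\end{lemma}
\begin{proof}
The function $g(\zeta):=\zeta^N(1-\zeta^2)\,p((\zeta+\zeta^{-1})/2)$ is a polynomial. The sum of the squared moduli of its coefficients is
\[
\frac4\pi\int_0^\pi|p(\cos\vartheta)|^2\sin^2\vartheta\,d\vartheta\le\frac4\pi\|p\|^2 .
\]
By Cauchy--Schwarz, $|g(\zeta)|\lesssim(1-\rho^{-2})^{-1/2}\|p\|$ for $|\zeta|=1/\rho$. This gives the bound on the boundary of $\mathcal E_\rho$, and the maximum principle extends it to the interior.
\end{proof}

\end{document}
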